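\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}

\title[Long Latencies under General Customer Growth]{Strong Laws for Long Latency Periods in a Cloud Service with General Customer Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers of a shared server suffer latency while their average demand exceeds its capacity. For light-tailed, short-memory moving-average workloads and a population growing like a power of time, Ghosh and Ghosh proved that the longest latency period obeys an Erd\H{o}s--R\'enyi law in which the growth plays no role. We keep their workloads and allow any population that tends to infinity, is asymptotically nondecreasing, and has a limiting mix of customer groups. We give a necessary and sufficient condition on the population for their law to hold for all such workloads. Under a weaker condition, which is also sharp, we find the almost sure upper and lower limits of the longest period divided by $\log t$, for all but countably many capacities. For regular growth at the scale $\exp(\gamma t/\log t)$ we obtain a phase transition. Below an explicit critical value of $\gamma$ the longest period is logarithmic, with a new constant, and above it this period is asymptotic to $t$.
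\end{abstract}

\maketitle

{\bf AMS (2020) Subject Classification:} Primary 60F15, Secondary 60F10, 60G50

\section{Introduction}\label{sec:intro}

A cloud provider gives its customers a common capacity that exceeds their expected demand by a fixed margin per customer. Demands are correlated, so from time to time the margin is used up, on average, over a long interval. Such an interval is called a \emph{latency period}. A provider who wants to offer a guarantee against these periods needs to know the length $R_t$ of the longest one up to time $t$.

Ghosh and Ghosh \cite{GG} studied this question for a population of size proportional to $\lfloor t^\alpha\rfloor$, with workloads driven by a moving average that has summable coefficients and light-tailed innovations. They proved that $R_t/\log t$ converges almost surely to the reciprocal of a Cram\'er rate. The exponent $\alpha$ does not appear in the limit. This suggests that a provider who keeps the margin per customer constant may ignore growth altogether.

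We determine when this is true, and what happens otherwise. Growth makes the end of an interval count more than its beginning, so that a short burst can raise the average over a long interval. Both the speed and the regularity of the growth turn out to matter. For instance, the law of \cite{GG} holds for all workloads when the population is asymptotic to $2^{t^{\alpha}}$ with $0<\alpha<1$. For the population $2^{\lfloor t^{\alpha}\rfloor}$, it does so only when $\alpha\le 1/2$.

The main contributions are the following. All of them concern the workloads of \cite{GG}, without the steepness assumption made there, and populations that tend to infinity, are asymptotically nondecreasing and have a limiting group mix.
\begin{enumerate}[a)]
\item Under one summability condition on the population, we give formulas for the almost sure lower and upper limits of $R_t/\log t$. They are exact for all but countably many margins, and two-sided bounds hold for every positive margin. For each population that violates the condition, the result is false for some workload (Theorem~\ref{thm:main}).
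\item We characterize the populations for which the law of \cite{GG} holds for all workloads (Theorem~\ref{thm:iff}). The main theorem of \cite{GG} is a special case of the sufficiency part.
\item For regular growth at the scale $\exp(\gamma t/\log t)$, and margins inside the range of the effective innovations, we compute the limit of $R_t/\log t$. It is finite exactly when $\gamma$ is below a critical value $\gamma_c$. For $\gamma>\gamma_c$ we have $R_t/t\to1$ almost surely (Theorem~\ref{thm:phase}).
\end{enumerate}

Section~\ref{sec:main} contains the model, the results, two examples and a comparison with earlier work. Section~\ref{sec:uld} develops large deviation bounds that are uniform over segments. The main theorems are proved in Section~\ref{sec:proofs}.

\section{Cloud Model and Main Results}\label{sec:main}

There are $K$ customer groups, and group $i$ has $n_i(t)\ge0$ members at time $t=1,2,\ldots$, with $n(t):=\sum_i n_i(t)\ge1$. Throughout the paper we assume that there is a positive nondecreasing sequence $w(t)\to\infty$ such that
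\begin{equation}\label{eq:pop}
 n_i(t)/w(t)\to\pi_i\quad(1\le i\le K),\qquad \pi_1+\cdots+\pi_K=1.
\end{equation}
We call such a deterministic family $(n_i(t))$ a \emph{population}. The case treated in \cite{GG} is $n_i(t)=c_i\lfloor t^\alpha\rfloor$.

The workload of customer $j$ of group $i$ deviates from its mean by
\[
 X_{i,j}(t)=\beta_i\cdot Z(t)+\varepsilon_{i,j}(t),\qquad Z(t)=\sum_{h\in\mathbb Z}\phi_h\,\xi(t-h).
\]
Here $\beta_i\in\mathbb R^K$, $\sum_h|\phi_h|<\infty$ and $\phi:=\sum_h\phi_h\ne0$. The vectors $\xi(t)\in\mathbb R^K$ are i.i.d.\ and centered, and their moment generating function is finite everywhere. The variables $\varepsilon_{i,j}(t)$ are i.i.d., centered and independent of $(\xi(t))$, and their moment generating function is finite near $0$. A choice of $(\beta_i)$, $(\phi_h)$ and the two distributions will be called a \emph{workload law}. Put
\[
 \bar\beta=\sum_i\pi_i\beta_i,\qquad \zeta(t)=\phi\,\bar\beta\cdot\xi(t),\qquad \Lambda(\lambda)=\log E\big[e^{\lambda\zeta(0)}\big],
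\]
and let $\Lambda^*(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$. We call the $\zeta(t)$ the \emph{effective innovations}. The workload law is \emph{steep} if $|\Lambda'(\lambda)|\to\infty$ as $|\lambda|\to\infty$. Steepness is assumed in \cite{GG}, but not here.

Let $N(t)=\sum_{s=1}^t n(s)$, and for $0\le k<t$ let
\[
 \bar X(k,t)=\frac1{N(t)-N(k)}\sum_{s=k+1}^t\sum_{i=1}^K\sum_{j=1}^{n_i(s)}X_{i,j}(s).
\]
For a Borel set $A$, the length of the longest \emph{strange segment} and the dual waiting time are
\[
 R_t(A)=\max\{s-k:\ 0\le k<s\le t,\ \bar X(k,s)\in A\},\qquad T_r(A)=\inf\{t:R_t(A)\ge r\}.
\]
We use the conventions $\max\emptyset=0$, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. Latency periods for a margin $c>0$ correspond to $A=(c,\infty)$. For power growth and steep workload laws, \cite[Theorem 2.2]{GG} states that
\begin{equation}\label{eq:GG}
 \frac1{I^*}\le\liminf_{t\to\infty}\frac{R_t(A)}{\log t}\le\limsup_{t\to\infty}\frac{R_t(A)}{\log t}\le\frac1{I_*}\qquad a.s.,
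\end{equation}
where $I_*=\inf_{\bar A}\Lambda^*$ and $I^*=\inf_{A^\circ}\Lambda^*$. Because $\{T_r\le t\}=\{R_t\ge r\}$, the lower and upper limits of $r^{-1}\log T_r$ are the reciprocals of the upper and lower limits of $R_t/\log t$. We therefore state our results for $R_t$ only.

Looking back from time $t$, the relative weights are
\[
 v_i=v_i(t)=\frac{w(t+1-i)}{w(t)},\qquad 1=v_1\ge v_2\ge\cdots\ge v_t>0 .
\]
For integers $1\le r\le t$, define the \emph{effective length} of the segment $(t-r,t]$ and its \emph{cost} at level $x$ by
\[
 m(r,t)=\sum_{i=1}^r v_i,\qquad H_x(r,t)=\sup_{\lambda\in\mathbb R}\sum_{i=1}^r\big\{\lambda v_ix-\Lambda(\lambda v_i)\big\},
\]
and put $H_A=\inf_{x\in A}H_x$. For $0<\delta<1$, let
\[
 j_\delta(r,t)=\min\{j\ge1:\ m(j,t)\ge\delta\,m(r,t)\}.
\]
This is the number of final steps needed to carry a fraction $\delta$ of the weight of the segment. In all these functions, a real first argument $r>0$ stands for $\min\{\lceil r\rceil,t\}$. The following condition says that segments of logarithmic length do not have a small effective length too often.

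\begin{assumption}\label{ass}
There is $\theta<\infty$ such that $\sum_{t\ge2}e^{-\theta m(\log t,t)}<\infty$.
\end{assumption}

It holds, for example, if $w(t)/w(t-\lceil\log t\rceil)$ is bounded, since then $m(\log t,t)$ is of order $\log t$. Define the deterministic quantities
\begin{gather*}
 \rho_t(A)=\max\Big\{1\le r\le t:\ \sum_{s=r}^te^{-H_A(r,s)}\ge1\Big\},\qquad \underline a(A)=\liminf_{t\to\infty}\frac{\rho_t(A)}{\log t},\\
 \overline a(A)=\inf\Big\{a>0:\ \sum_{t\ge2}e^{-H_A(a\log t,t)}<\infty\Big\}.
\end{gather*}
They are nondecreasing in $A$. Finally, let
\[
 A^{+\epsilon}=\{x:d(x,A)\le\epsilon\},\qquad A^{-\epsilon}=\{x:[x-\epsilon,x+\epsilon]\subset A\}.
\]

\begin{theorem}\label{thm:main}
Suppose that the population satisfies Assumption~\ref{ass}. Fix a workload law, a Borel set $A$ and $0<\epsilon<\inf_{x\in A}|x|$.
\begin{enumerate}[(i)]
\item Almost surely, $R_t(A)\ge\rho_t(A^{-\epsilon})$ for all large $t$. For every $a>0$,
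\[
 P\big[R_t(A)>\max\{\rho_t(A^{+\epsilon}),a\log t\}\big]\to0 .
\]
\item Almost surely,
\begin{align}
 \underline a(A^{-\epsilon})&\le\liminf_{t\to\infty}\frac{R_t(A)}{\log t}\le\underline a(A^{+\epsilon}),\label{eq:liminf}\\
 \overline a(A^{-\epsilon})&\le\limsup_{t\to\infty}\frac{R_t(A)}{\log t}\le\overline a(A^{+\epsilon}).\label{eq:limsup}
\end{align}
\item For all but countably many $c>0$, the lower and upper limits of $R_t((c,\infty))/\log t$ are almost surely equal to $\underline a((c,\infty))$ and $\overline a((c,\infty))$, respectively.
\end{enumerate}
Conversely, if the population violates Assumption~\ref{ass}, then there is a workload law for which (iii) fails and (ii) fails for a half-line $A$.
\end{theorem}

The second theorem identifies the populations whose growth can be ignored.

\begin{theorem}\label{thm:iff}
For any population, the following are equivalent.
\begin{enumerate}[(a)]
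\item The law \eqref{eq:GG} holds for every workload law and every Borel set $A$.
\item The law \eqref{eq:GG} holds for every steep workload law and every $A=(c,\infty)$ with $c>0$.
\item Assumption~\ref{ass} holds, and
\begin{equation}\label{eq:C2}
 \sum_{t\ge2}e^{-\theta j_\delta(a\log t,t)}<\infty\quad\text{whenever } a,\theta>0,\ 0<\delta<1\text{ and }a\theta\delta>1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:flat}
Condition (c) holds if $w(t-\lceil\log t\rceil)/w(t)\to1$. Indeed, in that case $m(a\log t,t)\sim a\log t$, and we always have $j_\delta\ge\delta m$. This covers $\lfloor t^\alpha\rfloor$, every nondecreasing regularly varying $w$, and $w(t)=\exp(bt^\alpha)$ with $b>0$ and $0<\alpha<1$.
\end{remark}

The third theorem concerns the scale at which regular growth first affects the answer. For $0<c<\esssup\zeta(0)$ and $b\in[0,\infty]$, put
\[
 J_b(c)=\sup_{\lambda\ge0}\int_0^b\big\{c\lambda e^{-u}-\Lambda(\lambda e^{-u})\big\}\,du,\qquad \gamma_c=\int_0^\infty\Big(c-\frac{\Lambda(y)}y\Big)^+dy .
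\]
By Lemma~\ref{lem:J} below, $J_b(c)$ increases strictly and continuously from $0$ to $\gamma_c<\infty$ as $b$ goes from $0$ to $\infty$. The function $\Lambda(y)/y$ is known as the effective bandwidth \cite{Kelly}. Thus $\gamma_c$ is the area enclosed between the effective bandwidth curve and the margin.

\begin{theorem}\label{thm:phase}
Suppose that
\begin{equation}\label{eq:crit}
 \log t\cdot\log\frac{w(t+1)}{w(t)}\to\gamma\in(0,\infty),
\end{equation}
as is the case for $w(t)=\exp\{\gamma t/\log(t+2)\}$. Let $0<c<\esssup\zeta(0)$ and $R_t=R_t((c,\infty))$.
\begin{enumerate}[(i)]
\item If $\gamma<\gamma_c$, then $R_t/\log t\to b/\gamma$ a.s., where $b$ is the solution of $J_b(c)=\gamma$.
\item If $\gamma\ge\gamma_c$, then $R_t/\log t\to\infty$ a.s.
\item If $\gamma>\gamma_c$, then $R_t/t\to1$ a.s., and
\[
 \frac{\log(1+t-R_t)}{\log t}\to\frac{\gamma_c}\gamma\qquad\text{in probability.}
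\]
\end{enumerate}
\end{theorem}

\begin{example}
Let $\zeta(0)$ be Gaussian with variance $\sigma^2>0$. Then $\gamma_c=c^2/\sigma^2$ and $J_b(c)=\gamma_c\tanh(b/2)$. Under \eqref{eq:crit}, a margin $c>\sigma\sqrt\gamma$ gives
\[
 \frac{R_t}{\log t}\to\frac1\gamma\log\frac{c^2+\gamma\sigma^2}{c^2-\gamma\sigma^2}\qquad a.s.
\]
This exceeds the constant $2\sigma^2/c^2$ of \cite{GG} and tends to it as $\gamma\to0$. With a margin $c<\sigma\sqrt\gamma$, the longest latency period covers almost the whole history of the server.
\end{example}

\begin{example}
Let customers arrive in batches: $w(t)=q^{\lfloor t^\alpha\rfloor}$ with $q>1$ and $0<\alpha<1$. Put $r=\lceil a\log t\rceil$. For large $t$ the segment $(t-r,t]$ contains at most one jump of $w$, so $m(r,t)\ge r/q$ and Assumption~\ref{ass} holds. The $k$th jump occurs near time $k^{1/\alpha}$ and lies in $O(\log k)$ of these segments.

Segments without a jump have $j_\delta\ge\delta r$, and the others have $j_\delta\ge\delta r/q$. Hence \eqref{eq:C2} holds if $\alpha q\le1$. On the other hand, a segment with exactly $j=\lceil\delta r/(q-\delta(q-1))\rceil$ steps after the jump has $j_\delta\le j$. Taking $\delta$ small and $a\theta\delta$ close to $1$ shows that \eqref{eq:C2} fails if $\alpha q>1$. So \eqref{eq:GG} holds for all workload laws if and only if $\alpha\le1/q$.

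In the Gaussian case $H_c=c^2(\sum v_i)^2/(2\sigma^2\sum v_i^2)$. The minimum of $(\sum v_i)^2/\sum v_i^2$ over the position of one jump is asymptotic to $4qr/(q+1)^2$. Counting the segments with and without a jump, we obtain from Theorem~\ref{thm:main}(ii) that, for every $c>0$,
\[
 \frac{R_t((c,\infty))}{\log t}\to\frac{2\sigma^2}{c^2}\max\Big\{1,\frac{\alpha(q+1)^2}{4q}\Big\}\qquad a.s.
\]
\end{example}

We end this section with earlier work and the obstacles to applying it. Laws of the form \eqref{eq:GG} go back to Erd\H{o}s and R\'enyi \cite{ER}; see \cite[Theorem 3.2.1]{DZ}, and \cite{DDL} for convergence rates. Stationary moving averages are treated in \cite{MRS} for heavy tails and in \cite{GS} for light tails, and the clustering of their large deviations is described in \cite{CS}. Book \cite{Book} and Kiesel and Stadtm\"uller \cite{KS} proved Erd\H{o}s--R\'enyi laws for weighted sums of i.i.d.\ variables under regularity conditions on the weights. Frolov \cite{Frolov} studied increments of sums of independent, non-identically distributed variables.

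Assumption~\ref{ass} is an exponential analogue of the counting condition by which Jamison, Orey and Pruitt \cite{JOP} characterized the weights that preserve the strong law of large numbers. Their theorem is the model for Theorem~\ref{thm:iff}. It is classical that the strong law for weighted means breaks down at the scale $\exp(t/\log t)$; see Tsuchikura \cite{Ts}. For i.i.d.\ summands, finding $\limsup_t\bar X(0,t)$ at this scale is a problem of the kind studied in \cite{KS}, and we claim no novelty for that aspect of the threshold $\gamma_c$. We are not aware of an earlier characterization like Theorem~\ref{thm:iff}, or of earlier limits for the longest segment like those in Theorems~\ref{thm:main} and~\ref{thm:phase}, even for i.i.d.\ summands.

The proof in \cite{GG} rests on a uniform large deviation principle whose speed is the length $r$ of the segment, for a one-parameter family of weight profiles. For a general population there is no such family, and the right speed is $m(r,t)$, which may be far smaller than $\log r$. A union bound over the left endpoints of segments is then too costly, and so is a Borel--Cantelli argument over all $t$ or $r$. We avoid the first by a maximal inequality, and the second by grouping segments according to their effective length. The idea of replacing segment averages by independent ones, up to a superexponentially unlikely error, is taken from \cite{GS,GG}.

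\section{Uniform Large Deviation Bounds}\label{sec:uld}

Assumption~\ref{ass} is not used in this section. We have $\Lambda\ge0$ and $\Lambda(0)=\Lambda'(0)=0$, so $\Lambda^*(x)>0$ for $x\ne0$. Convexity gives $\Lambda(\lambda v)\le v\Lambda(\lambda)$ for $0\le v\le1$. Hence, for integers $1\le r\le t$,
\begin{equation}\label{eq:Hbounds}
 m(r,t)\Lambda^*(x)\le H_x(r,t)\le r\Lambda^*(x).
\end{equation}
The function $x\mapsto H_x(r,t)$ is convex and nonnegative, and it vanishes at $0$. Consequently,
\begin{equation}\label{eq:super}
 H_{x+y}\ge H_x+H_y\ge H_x+m\Lambda^*(y)\qquad\text{if }xy>0.
\end{equation}
For $x>0$, the supremum defining $H_x$ may be restricted to $\lambda\ge0$.

We first consider independent summands. With $t$ fixed, write $\zeta_i=\zeta(t+1-i)$ and $m_r=m(r,t)$. For an integer $L\ge1$, put
\[
 U_r=\frac1{m_r}\sum_{i\le r}v_i\zeta_i,\qquad U_r'=\frac1{m_r}\sum_{i\le\min\{r,Lm_r\}}v_i\zeta_i .
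\]
The proof of the next theorem uses Lundberg's exponential martingale and Cram\'er's change of measure. Of the weights it uses only monotonicity and $v_1=1$.

\begin{theorem}\label{thm:iid}
Let $1\le r\le t$ and $m=m(r,t)$.
\begin{enumerate}[(i)]
\item For $x>0$,
\[
 P\Big[\max_{r\le j\le t}U_j\ge x\Big]\le e^{-H_x(r,t)},\qquad P\Big[\min_{r\le j\le t}U_j\le -x\Big]\le e^{-H_{-x}(r,t)}.
\]
\item Given $\epsilon,B>0$, there are $\eta>0$, $L$ and $m_0$, depending only on $\epsilon$, $B$ and $\Lambda$, such that $m\ge m_0$ implies
\begin{equation}\label{eq:trunc}
 P\big[|U_r-U_r'|>\epsilon/4\big]\le e^{-Bm}
\end{equation}
and, for every $x$ with $|x|\ge\epsilon$ and $H_x(r,t)\le Bm$,
\begin{equation}\label{eq:tilt}
 P\big[|U_r'-x|\le\epsilon/2\big]\ge e^{-H_x(r,t)+\eta m}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry it suffices to treat positive deviations.

(i) The function $g(y)=xy-\Lambda(y)$ is concave, and $g(0)=0$. Let $\lambda>0$ be such that $h:=\sum_{i\le r}g(\lambda v_i)>0$. If there is no such $\lambda$, then $H_x=0$ and the claim is trivial. Some $i\le r$ has $g(\lambda v_i)>0$, so $g\ge0$ on $[0,\lambda v_i]$. In particular $g(\lambda v_j)\ge0$ for all $j>r$. Therefore, if $U_j\ge x$ for some $j\ge r$, the mean-one martingale
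\[
 M_j=\exp\sum_{i\le j}\big\{\lambda v_i\zeta_i-\Lambda(\lambda v_i)\big\}
\]
reaches the level $e^h$. By Doob's inequality this has probability at most $e^{-h}$. Now optimize over $\lambda$.

(ii) Let $\kappa=1+\max\{\Lambda''(u):|u|\le1+4B/\epsilon\}$. On this range $|\Lambda'(u)|\le\kappa|u|$ and $\Lambda(u)\le\kappa u^2$. For $Lm<i\le r$ we have $v_i\le m/i<1/L$. Chernoff's bound with parameter $\sqrt L$ gives
\[
 P\big[|U_r-U_r'|>\epsilon/4\big]\le2\exp\Big\{-\frac{\epsilon\sqrt L\,m}4+\kappa L\sum_{Lm<i\le r}v_i^2\Big\}\le2e^{-m(\epsilon\sqrt L/4-\kappa)}.
\]
Fix $L\ge64\kappa B/\epsilon^2$ so large that this implies \eqref{eq:trunc}.

Let $x\ge\epsilon$ with $H_x\le Bm$. Put $y=x-\epsilon/4$ and $f(\lambda)=m^{-1}\sum_{i\le r}\Lambda(\lambda v_i)$. The function $\lambda y-f(\lambda)$ vanishes at $0$, has positive derivative there, and is at most $B-\lambda\epsilon/4$. So it has a maximum at some $\lambda\in(0,4B/\epsilon]$, where $f'(\lambda)=y$. Since $f'(\lambda)\le\kappa\lambda$, we also have $\lambda\ge\epsilon/(2\kappa)$.

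Define $Q$ by $dQ/dP=\exp\{m(\lambda U_r-f(\lambda))\}$. Under $Q$ the $\zeta_i$ are independent and $U_r$ has mean $y$. The mean of $U_r-U_r'$ lies between $0$ and $\kappa\lambda/L\le\epsilon/16$. Both variables have variance at most $\kappa/m$. By Chebyshev's inequality, the event
\[
 F=\big\{|U_r-y|\le\epsilon/8,\ |U_r-U_r'|\le\epsilon/8\big\}
\]
has $Q[F]\ge1/2$ for large $m$. On $F$ we have $|U_r'-x|\le\epsilon/2$ and $U_r\le x-\epsilon/8$. Hence
\[
 P[F]\ge\tfrac12\exp\{-m(\lambda x-f(\lambda))+m\lambda\epsilon/8\}\ge\tfrac12\exp\{-H_x+m\epsilon^2/(16\kappa)\}.
\]
This proves \eqref{eq:tilt} with $\eta=\epsilon^2/(32\kappa)$.
\end{proof}

Next we compare the workload averages with the variables $U_j$.

\begin{lemma}\label{lem:approx}
Given $\epsilon,B>0$, there is $m_0$ such that, whenever $1\le r\le t$ and $m(r,t)\ge m_0$,
\[
 P\Big[\max_{r\le j\le t}|\bar X(t-j,t)-U_j|>\epsilon\Big]\le e^{-Bm(r,t)}.
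\]
\end{lemma}

\begin{proof}
Note that $t\ge m(r,t)$, so $t$ is large when $m(r,t)$ is. Let $u^j_s=w(s)/w(t)$ for $t-j<s\le t$, and $u^j_s=0$ for all other $s\in\mathbb Z$. Since $w$ is nondecreasing, the times $s\le s_0$ carry at most a fraction $s_0/t$ of the total mass $m_j$ of $u^j$. Thus, for every sequence $e(s)\to0$,
\begin{equation}\label{eq:avg}
 \max_{1\le j\le t}\frac1{m_j}\sum_su^j_s|e(s)|\to0\qquad\text{as }t\to\infty.
\end{equation}
Put $\omega_j=w(t)m_j/(N(t)-N(t-j))$ and $\beta(s)=\sum_in_i(s)\beta_i/w(s)$, with $\beta(s)=\bar\beta$ for $s\le0$. By \eqref{eq:pop} and \eqref{eq:avg}, $\beta(s)\to\bar\beta$ as $s\to\infty$ and $\max_j|\omega_j-1|\to0$ as $t\to\infty$. Let $\bar\varepsilon_j$ be the average of the noise variables in the segment $(t-j,t]$. Rearranging an almost surely absolutely convergent series, we get
\begin{gather*}
 m_j\big(\bar X(t-j,t)-U_j-\bar\varepsilon_j\big)=\sum_{k\in\mathbb Z}d_k^j\cdot\xi(k),\\
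 d_k^j=\sum_h\phi_h\big(u^j_{k+h}\,\omega_j\beta(k+h)-u_k^j\bar\beta\big).
\end{gather*}

By Chernoff's bound, $P[|\bar\varepsilon_j|>\epsilon/2]\le2e^{-\kappa(N(t)-N(t-j))}$ for some $\kappa>0$. The integers $N(t)-N(t-j)$, $r\le j\le t$, are distinct, and for large $t$ they are at least $w(t)m_r/2$. So
\begin{equation}\label{eq:noise}
 P\Big[\max_{r\le j\le t}|\bar\varepsilon_j|>\epsilon/2\Big]\le\frac2{1-e^{-\kappa}}\,e^{-\kappa w(t)m_r/2}.
\end{equation}

Now fix an integer $\ell$ for which $\{j\le t:\lfloor m_j\rfloor=\ell\}$ is nonempty. This set is an interval $[j',j'']$, and $t\ge\ell$. Put
\[
 u=u^{j''},\qquad z=u^{j''}-u^{j'},\qquad b_s=\max_j\|\omega_j\beta(s)-\bar\beta\|.
\]
Then $\sum_su_s<\ell+1$ and $\sum_sz_s<1$. For $j'\le j\le j''$ we have $0\le u-u^j\le z$, and hence
\[
 \|d_k^j\|\le d_k:=\sum_h|\phi_h|\Big\{u_{k+h}b_{k+h}+\|\bar\beta\|\big(|u_{k+h}-u_k|+z_{k+h}+z_k\big)\Big\}.
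\]
The $d_k$ are bounded by a constant $D>0$ that does not depend on $t$ or $\ell$. The sequence $u$ has total variation $2$, so $\sum_k|u_{k+h}-u_k|\le2\min\{|h|,\ell+1\}$. By \eqref{eq:avg} and dominated convergence in $h$,
\[
 \sum_kd_k\le\sum_h|\phi_h|\Big\{\sum_su_sb_s+2\|\bar\beta\|\big(\min\{|h|,\ell+1\}+1\big)\Big\}=o(\ell)
\]
as $\ell\to\infty$, uniformly in $t$. The function $\psi(\lambda)=\log E[e^{\lambda\|\xi(0)\|}]$ is finite and convex, with $\psi(0)=0$. With $\lambda=2(B+2)/\epsilon$ we obtain, for large $\ell$,
\[
 P\Big[\sum_kd_k\|\xi(k)\|>\frac{\epsilon\ell}2\Big]\le\exp\Big\{-\frac{\lambda\epsilon\ell}2+\frac{\psi(\lambda D)}D\sum_kd_k\Big\}\le e^{-(B+1)\ell}.
\]
Outside this event, $|\bar X(t-j,t)-U_j-\bar\varepsilon_j|\le\epsilon/2$ for all $j\in[j',j'']$. Sum over $\ell\ge\lfloor m_r\rfloor$ and add \eqref{eq:noise}. Since $w(t)\to\infty$, the lemma follows.
\end{proof}

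\begin{theorem}\label{thm:uld}
Let $A$ be a Borel set, $0<\epsilon<\inf_{x\in A}|x|$ and $B>0$. There are $\eta>0$, an integer $L$ and $m_0$ such that the following hold whenever $1\le r\le t$ and $m=m(r,t)\ge m_0$.
\begin{enumerate}[(i)]
\item We have
\[
 P\big[\bar X(t-j,t)\in A\text{ for some }r\le j\le t\big]\le e^{-H_{A^{+\epsilon}}(r,t)-\eta m}+e^{-Bm}.
\]
\item If $H_{A^{-\epsilon}}(r,t)<Bm$, there is an event $E$, determined by the $\xi(s)$ with $t-Lm<s\le t$, such that
\[
 P[E]\ge e^{-H_{A^{-\epsilon}}(r,t)+\eta m},\qquad P\big[E\cap\{\bar X(t-r,t)\notin A\}\big]\le2e^{-Bm}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:approx}, outside an event of probability at most $e^{-Bm}$ we have $|\bar X(t-j,t)-U_j|\le\epsilon/2$ for all $j\ge r$. Suppose that $A\cap(0,\infty)$ is nonempty, with infimum $c$. Then $0<c-\epsilon\in A^{+\epsilon}$. By Theorem~\ref{thm:iid}(i) and \eqref{eq:super},
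\[
 P\Big[\max_{r\le j\le t}U_j\ge c-\epsilon/2\Big]\le\exp\big\{-H_{A^{+\epsilon}}(r,t)-m\Lambda^*(\epsilon/2)\big\}.
\]
The negative part of $A$ is treated in the same way. Any positive $\eta$ smaller than both $\Lambda^*(\epsilon/2)$ and $\Lambda^*(-\epsilon/2)$ therefore works for large $m$.

(ii) Choose $x\in A^{-\epsilon}$ with $H_x\le\min\{Bm,H_{A^{-\epsilon}}+1\}$, and let $E=\{|U_r'-x|\le\epsilon/2\}$. The first bound follows from \eqref{eq:tilt} after decreasing $\eta$. If $E$ occurs and $\bar X(t-r,t)\notin A$, then one of $|U_r-U_r'|$ and $|\bar X(t-r,t)-U_r|$ exceeds $\epsilon/4$. So the second bound follows from \eqref{eq:trunc} and Lemma~\ref{lem:approx}.
\end{proof}

\section{Proofs of the Main Theorems and Required Lemmas}\label{sec:proofs}

The proofs use three lemmas that are placed at the end of this section and depend only on Section~\ref{sec:uld}. We begin with two observations.

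First, $m(kr,t)\le km(r,t)$ for integers $k\ge1$, since the $v_i$ are nonincreasing. Under Assumption~\ref{ass}, for each $a>0$ there is therefore $\theta=\theta(a)>0$ such that
\begin{equation}\label{eq:count}
 \sum_{t\ge2}e^{-\theta m(a\log t,t)}<\infty\qquad\text{and}\qquad |F_\ell|\le e^{\theta\ell}\quad(\ell\ge1),
\end{equation}
where $F_\ell=\{s\ge2:m(a\log s,s)<\ell+1\}$. The second statement follows from the first by increasing $\theta$. In particular $m(a\log t,t)\to\infty$.

Second, if a set $D$ contains a point $x\ne0$, then by \eqref{eq:Hbounds} the sum defining $\rho_t(D)$ is at least $(t-r+1)e^{-r\Lambda^*(x)}$. Hence
\begin{equation}\label{eq:rho}
 \underline a(D)\ge1/\Lambda^*(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Fix $a>0$ and apply Theorem~\ref{thm:uld}(i) with $B=\theta(a)$. Let $r$ be the least integer exceeding $\max\{\rho_t(A^{+\epsilon}),a\log t\}$. If $r>t$, then $R_t(A)<r$. Otherwise $\sum_{s=r}^te^{-H_{A^{+\epsilon}}(r,s)}<1$, and $m(r,s)\ge m(a\log s,s)$ for $r\le s\le t$. For large $t$, a union bound over the right endpoint $s$ gives
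\[
 P[R_t(A)\ge r]\le\sup_{s\ge r}e^{-\eta m(a\log s,s)}+\sum_{s\ge r}e^{-\theta m(a\log s,s)}.
\]
The right side tends to $0$, which proves the second claim in (i).

Choose a sequence of times along which $\rho_t(A^{+\epsilon})/\log t\to\underline a(A^{+\epsilon})$ and these probabilities are summable. By the Borel--Cantelli lemma, $\liminf R_t(A)/\log t\le\max\{\underline a(A^{+\epsilon}),a\}$ a.s. Letting $a\downarrow0$ gives the upper bound in \eqref{eq:liminf}.

Next let $a$ be such that $\sum_te^{-H_{A^{+\epsilon}}(a\log t,t)}<\infty$. By Theorem~\ref{thm:uld}(i) and \eqref{eq:count}, almost surely only finitely many $s$ are right endpoints of a strange segment of length at least $a\log s$. Hence $\limsup R_t(A)/\log t\le a$. This is the upper bound in \eqref{eq:limsup}.

\emph{Lower bound in \eqref{eq:limsup}.} Let $0<a<\overline a(A^{-\epsilon})$. The sets
\[
 G_\ell=\{s\ge2:\lfloor m(a\log s,s)\rfloor=\ell\}\subset F_\ell
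\]
are finite and partition $\{2,3,\ldots\}$. The series $\sum_se^{-H_{A^{-\epsilon}}(a\log s,s)}$ diverges, so its part over $G_\ell$ is at least $1/(2\ell^2)$ for infinitely many $\ell$. By Lemma~\ref{lem:family} and the Borel--Cantelli lemma, almost surely all but finitely many of these $G_\ell$ contain an $s$ with $R_s(A)\ge\min\{a\log s,s\}$. Hence $\limsup R_t(A)/\log t\ge a$.

\emph{Lower bound in (i) and \eqref{eq:liminf}.} Write $\rho_t=\rho_t(A^{-\epsilon})$, which is nondecreasing in $t$. If $\Lambda^*$ is infinite throughout $A^{-\epsilon}$, then $\rho_t=0$ by \eqref{eq:Hbounds}, and there is nothing to prove. Otherwise \eqref{eq:rho} gives $a>0$ and $t_0$ such that $\rho_t\ge a\log t\ge2$ for $t\ge t_0$. We consider only such $t$, and use \eqref{eq:count} with this $a$. Let
\[
 G_{t,\ell}=\{s:\ \rho_t\le s\le t,\ \lfloor m(\rho_t,s)\rfloor=\ell\}\subset F_\ell .
\]
Since $\sum_\ell1/(2\ell^2)<1$, the definition of $\rho_t$ allows us to choose $\ell(t)$ with
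\[
 \sum_{s\in G_{t,\ell(t)}}e^{-H_{A^{-\epsilon}}(\rho_t,s)}\ge\frac1{2\ell(t)^2}.
\]
Call two times equivalent if they give the same pair $(\ell(t),G_{t,\ell(t)})$. Every class is finite, because $\rho_t\le\min G_{t,\ell(t)}$ and $\rho_t\to\infty$.

We count the classes with $\ell(t)=\ell$. For fixed $s$, the set $\{t:s\in G_{t,\ell}\}$ is an interval, because $\rho_t$ is monotone in $t$ and $m(r,s)$ is monotone in $r$. So, as $t$ increases, each element of $F_\ell$ enters $G_{t,\ell}$ at most once and leaves it at most once. There are thus at most $2e^{\theta\ell}+1$ such classes.

Say that a class with largest element $t^*$ \emph{succeeds} if $\bar X(s-\rho_{t^*},s)\in A$ for some $s\in G_{t^*,\ell(t^*)}$. In that case every $t$ in the class satisfies $s\le t$, and so $R_t(A)\ge\rho_{t^*}\ge\rho_t$. By Lemma~\ref{lem:family}, a class with large $\ell$ fails with probability at most $e^{-(\theta+1)\ell}$. Since
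\[
 \sum_\ell(2e^{\theta\ell}+1)e^{-(\theta+1)\ell}<\infty,
\]
almost surely only finitely many classes fail. This completes the proof of (i) and (ii).

\emph{Part (iii).} The maps $c\mapsto\underline a((c,\infty))$ and $c\mapsto\overline a((c,\infty))$ into $[0,\infty]$ are monotone, hence continuous outside a countable set. At a common point of continuity, let $\epsilon\downarrow0$ in (ii).

\emph{The converse.} In this part write $m_t=m(\log t,t)$, and suppose that $\sum_te^{-\theta m_t}=\infty$ for every $\theta$. We first find a random variable $V\ge0$ with all exponential moments such that
\begin{equation}\label{eq:V}
 \sum_tP[V>ym_t]=\infty\qquad\text{for every }y>0.
\end{equation}
If $m_t$ has a bounded subsequence, the absolute value of a normal variable will do. If $m_t\to\infty$, choose $0=x_1<x_2<\cdots$ inductively so that $x_{k+1}\ge(k+1)^2$ and
\[
 \sum_{t:\ x_k\le km_t<x_{k+1}}e^{-k^2m_t}\ge1 .
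\]
Set $P[V>x]=e^{-kx}$ for $x_k\le x<x_{k+1}$. Then $V$ has all exponential moments. For every $k\ge\max\{y,2\}$, the terms of the series in \eqref{eq:V} with $m_t\ge k$ add up to at least $1$. This proves \eqref{eq:V}.

Let $V(s)$ be independent copies of $V$, and let $\nu(s)$ be independent standard normal variables, independent of $(V(s))$. Let $\sigma\in\{0,1\}$, and let $e_1$ be a unit vector. Take zero noise, $\beta_i=e_1$ for all $i$, and
\[
 \xi(s)=\big(E[V]-V(s)+\sigma\nu(s)\big)e_1,\qquad\phi_0=-1,\quad\phi_1=2,
\]
with all other $\phi_h$ equal to $0$. Then $\zeta(s)=E[V]-V(s)+\sigma\nu(s)$. Let $\mathcal F_t$ be generated by the $V(s)$ with $s\le t$ and by all the $\nu(s)$. With $r=\lceil\log t\rceil$,
\[
 \bar X(t-r,t)=\frac{n(t)}{N(t)-N(t-r)}\,V(t)+\Xi_t,
\]
where $\Xi_t$ is $\mathcal F_{t-1}$-measurable and $E|\Xi_t|\le M$ for a constant $M>0$. For large $t$ the coefficient of $V(t)$ is at least $1/(2m_t)$. Fix $c>0$ and put $p_t=P[V>2(c+2M)m_t]$. For large $t$,
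\[
 P\big[\bar X(t-r,t)>c\mid\mathcal F_{t-1}\big]\ge p_t\mathbf 1\{\Xi_t\ge-2M\}.
\]
The ratios $\sum_{t\le k}p_t\mathbf 1\{\Xi_t\ge-2M\}/\sum_{t\le k}p_t$ lie in $[0,1]$, and by Markov's inequality their means are at least $1/2$. By Fatou's lemma, their upper limit is positive with probability at least $1/2$. Since $\sum p_t=\infty$, L\'evy's conditional Borel--Cantelli lemma yields
\begin{equation}\label{eq:bad}
 P\Big[\limsup_{t\to\infty}\frac{R_t((c,\infty))}{\log t}\ge1\Big]\ge\frac12\qquad\text{for every }c>0.
\end{equation}
Now take $\sigma=0$. Then $\zeta(0)\le E[V]$, so $\Lambda^*(x)=\infty$ for $x>E[V]$. By \eqref{eq:Hbounds}, $\overline a((c,\infty))=0$ for all $c>E[V]$. So \eqref{eq:bad} contradicts both (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
It is clear that (a) implies (b).

\emph{(c) implies (a).} For the upper bound in \eqref{eq:GG} we may assume that $A\neq\emptyset$ and $I_*>0$, so that $0\notin\bar A$. Let $a>1/I_*$. Since $\Lambda^*$ has compact level sets, $\inf_{A^{+\epsilon}}\Lambda^*>1/a$ for small $\epsilon$. By \eqref{eq:super}, $H_{A^{+\epsilon}}$ is the minimum of $H_x$ over at most two points $x$, namely those points of $A^{+\epsilon}$ that are nearest to $0$ on either side. For such an $x$, choose $1/a<I<\Lambda^*(x)$. Lemma~\ref{lem:quantile} with $B=\theta(a)$ gives $\delta$ such that
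\[
 e^{-H_x(a\log t,t)}\le e^{-\theta(a)m(a\log t,t)}+e^{I/\delta}e^{-(I/\delta)j_\delta(a\log t,t)}.
\]
Both terms are summable, by \eqref{eq:count} and \eqref{eq:C2}. Hence $\overline a(A^{+\epsilon})\le a$, and \eqref{eq:limsup} gives the upper bound.

For the lower bound, suppose first that $0\in A^\circ$. The upper bound, applied to the complement of $A$, shows that almost surely $\bar X(0,t)\in A$ for large $t$. Then $R_t(A)=t$, which suffices. If $0\notin A^\circ$, let $x\in A^\circ$, and choose $\epsilon<|x|/2$ with $[x-\epsilon,x+\epsilon]\subset A$. Applying \eqref{eq:liminf} to this interval and using \eqref{eq:rho}, we get $\liminf R_t(A)/\log t\ge1/\Lambda^*(x)$ a.s. Now let $\Lambda^*(x)$ tend to $I^*$ along a sequence. If $A^\circ$ is empty, the bound is trivial.

\emph{(b) implies (c).} If Assumption~\ref{ass} fails, take $\sigma=1$ in the construction leading to \eqref{eq:bad}. This workload law is steep, because $\zeta(0)$ is unbounded in both directions. For $c$ with $\Lambda^*(c)>1$, \eqref{eq:bad} contradicts \eqref{eq:GG}.

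Suppose now that the series in \eqref{eq:C2} diverges for some $a,\theta,\delta$ with $b:=\theta\delta>1/a$. For integers $k\ge1$ we have $j_{\delta/k}\le\lceil j_\delta/k\rceil$, so the series still diverges when $(\theta,\delta)$ is replaced by $(k\theta,\delta/k)$. We may thus take $\theta$ as large as we like while keeping $b$ fixed. Choose $\eta\in(0,1)$ with $(1-\eta)^2b>1/a$. Then choose $\theta$ so large that, with $p=e^{-\theta}$,
\[
 c:=(1-\eta)\delta-p>0\qquad\text{and}\qquad(1-\eta)^2b-e^{-\eta\theta}>1/a .
\]
Let $\chi(s)$ be i.i.d.\ Bernoulli variables with mean $p$, independent of the normal variables $\nu(s)$. Take zero noise, $\beta_i=e_1$, $\phi_0=1$ and $\phi_h=0$ for $h\ne0$, with innovations such that
\[
 X_{i,j}(s)=\zeta(s)=\chi(s)-p+\sigma\nu(s),\qquad\sigma>0.
\]
This workload law is steep. We have $\Lambda(\lambda)\le pe^\lambda-\lambda p+\sigma^2\lambda^2/2$, and the choice $\lambda=(1-\eta)\theta$ gives
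\[
 \Lambda^*(c)\ge(1-\eta)^2b-e^{-\eta\theta}-\sigma^2\theta^2/2>1/a
\]
if $\sigma$ is small enough.

Let $j_t=j_\delta(a\log t,t)$ and $E_t=\{\chi(s)=1\text{ for }t-j_t<s\le t\}$. Then $\sum_tP[E_t]=\sum_te^{-\theta j_t}=\infty$. For $s<t$, either $E_s$ and $E_t$ are independent, or $E_t$ forces $\chi(s+1)=\cdots=\chi(t)=1$. In both cases the covariance of their indicators is at most $P[E_s]p^{t-s}$. Therefore
\[
 \operatorname{Var}\Big(\sum_{t\le k}\mathbf 1_{E_t}\Big)\le\frac{1+p}{1-p}\sum_{t\le k}P[E_t],
\]
and by Chebyshev's inequality infinitely many $E_t$ occur almost surely.

Put $r=\lceil a\log t\rceil$. By \eqref{eq:pop} and the definition of $j_\delta$, for large $t$ the last $j_t$ steps carry more than a fraction $(1-\eta)\delta$ of $N(t)-N(t-r)$. So on $E_t$ the terms $\chi(s)-p$ contribute more than $c$ to $\bar X(t-r,t)$. Given $(\chi(s))$, the Gaussian contribution is nonnegative with probability $1/2$ at each of these times. By Fatou's lemma it is nonnegative at infinitely many of them with probability at least $1/2$. On that event
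\[
 \limsup_{t\to\infty}\frac{R_t((c,\infty))}{\log t}\ge a>\frac1{\Lambda^*(c)},
\]
which contradicts (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Under \eqref{eq:crit} the ratio $w(t)/w(t-\lceil\log t\rceil)$ is bounded, so Assumption~\ref{ass} holds. Let $A=(c,\infty)$. For small $\epsilon$ we have $H_{A^{+\epsilon}}=H_{c-\epsilon}$ and $H_{A^{-\epsilon}}\le H_{c+2\epsilon}$. Put $a^*=b/\gamma$ in case (i), and $a^*=\infty$ if $\gamma\ge\gamma_c$. We use Lemma~\ref{lem:J} throughout.

If $a>a^*$, then $J_{\gamma a}(c-\epsilon)>\gamma$ for small $\epsilon$. Hence
\[
 e^{-H_{A^{+\epsilon}}(a\log t,t)}=t^{-J_{\gamma a}(c-\epsilon)/\gamma+o(1)}
\]
is summable, and $\overline a(A^{+\epsilon})\le a$. If $0<a<a^*$, then $J_{\gamma a}(c+2\epsilon)<\gamma$ for small $\epsilon$. With $r=\lceil a\log t\rceil$,
\[
 \sum_{t/2\le s\le t}e^{-H_{A^{-\epsilon}}(r,s)}\ge t^{1-J_{\gamma a}(c+2\epsilon)/\gamma+o(1)}\to\infty,
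\]
so $\underline a(A^{-\epsilon})\ge a$. Parts (i) and (ii) now follow from Theorem~\ref{thm:main}(ii).

For (iii), let $\tau=\gamma_c/\gamma$ and $0<2\eta<\min\{\tau,1-\tau\}$. Choose $\epsilon$ so small that $|\gamma_x/\gamma-\tau|\le\eta$ for $|x-c|\le2\epsilon$. For each such $x$ we have $H_x(r,s)=(\gamma_x/\gamma+o(1))\log t$, uniformly over $t/2\le r\le s\le t$. Uniformly in $t/2\le r\le t$, it follows that
\begin{align*}
 \sum_{s=r}^te^{-H_{A^{-\epsilon}}(r,s)}&\ge(t-r+1)\,t^{-\tau-\eta+o(1)},\\
 \sum_{s=r}^te^{-H_{A^{+\epsilon}}(r,s)}&\le(t-r+1)\,t^{-\tau+\eta+o(1)}.
\end{align*}
So $\rho_t(A^{-\epsilon})\ge t-t^{\tau+2\eta}$ and $\rho_t(A^{+\epsilon})\le t-t^{\tau-2\eta}$ for large $t$. Theorem~\ref{thm:main}(i) gives both assertions of (iii).
\end{proof}

\begin{lemma}\label{lem:family}
Let $A$ and $\epsilon$ be as in Theorem~\ref{thm:uld}, and let $\theta>0$. The following holds for all sufficiently large integers $\ell$. Suppose that $G$ is a set of at most $e^{\theta\ell}$ times, that for each $s\in G$ the integer $1\le r_s\le s$ satisfies $\lfloor m(r_s,s)\rfloor=\ell$, and that
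\[
 \sum_{s\in G}e^{-H_{A^{-\epsilon}}(r_s,s)}\ge\frac1{2\ell^2}.
\]
Then $P[\bar X(s-r_s,s)\notin A\text{ for all }s\in G]\le e^{-(\theta+1)\ell}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:uld}(ii) with $B=2\theta+2$. The times $s$ with $H_{A^{-\epsilon}}(r_s,s)\ge Bm(r_s,s)$ contribute at most $e^{(\theta-B)\ell}\le1/(4\ell^2)$ to the sum. Discard them, and split the other times into residue classes modulo $D=L(\ell+1)$. Some class $G'$ contributes at least $1/(4\ell^2D)$. The events $E_s$, $s\in G'$, given by Theorem~\ref{thm:uld}(ii) depend on disjoint sets of innovations, so they are independent. The probability in question is therefore at most
\[
 \exp\Big\{-\sum_{s\in G'}P[E_s]\Big\}+2|G|e^{-B\ell}\le\exp\Big\{-\frac{e^{\eta\ell}}{4\ell^2D}\Big\}+2e^{-(\theta+2)\ell}.
\]
For large $\ell$ this is at most $e^{-(\theta+1)\ell}$.
\end{proof}

\begin{lemma}\label{lem:quantile}
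Let $0<I<\Lambda^*(x)$ and $B>0$. There is $\delta\in(0,1)$ such that, for all $1\le r\le t$,
\[
 H_x(r,t)\ge\min\Big\{Bm(r,t),\ \frac I\delta\big(j_\delta(r,t)-1\big)\Big\}.
\]
\end{lemma}

\begin{proof}
By symmetry let $x>0$. Choose $\lambda_0>0$ with $\lambda_0x-\Lambda(\lambda_0)>I$, put $\lambda_1=B\lambda_0/I$, and take $\delta$ so small that
\[
 x-\frac{\Lambda(\lambda_0)}{\lambda_0}-\delta\,\frac{\Lambda(\lambda_1)}{\lambda_1}\ge\frac I{\lambda_0}.
\]
Write $m=m(r,t)$ and $j=j_\delta(r,t)-1$. We may assume that $j\ge1$. Then $\sum_{i\le j}v_i<\delta m$, and so $v_i\le\delta m/j$ for $i\ge j$. Let $\lambda=\min\{\lambda_1,\lambda_0j/(\delta m)\}$. We have $\lambda v_i\le\lambda_1$ for $i\le j$, and $\lambda v_i\le\lambda_0$ for $i>j$. Since $\Lambda(y)/y$ is nonnegative and nondecreasing on $(0,\infty)$,
\[
 H_x(r,t)\ge\lambda m\Big(x-\delta\,\frac{\Lambda(\lambda_1)}{\lambda_1}-\frac{\Lambda(\lambda_0)}{\lambda_0}\Big)\ge\frac{\lambda mI}{\lambda_0}=\min\Big\{Bm,\frac{Ij}\delta\Big\}.\qedhere
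\]
\end{proof}

\begin{lemma}\label{lem:J}
Let $0<x<\esssup\zeta(0)$.
\begin{enumerate}[(i)]
\item The map $b\mapsto J_b(x)$ is continuous and strictly increasing on $[0,\infty]$, with $J_0(x)=0$ and $J_\infty(x)=\gamma_x<\infty$. For each $b\in[0,\infty]$, $J_b$ is continuous at $x$.
\item Assume \eqref{eq:crit}. Along any sequence of pairs $1\le r\le t$ with $t\to\infty$ and $r/\log t\to a\in(0,\infty]$, we have $H_x(r,t)/\log t\to J_{\gamma a}(x)/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $(0,\infty)$ the function $\Lambda(y)/y$ increases strictly from $0$ to $\esssup\zeta(0)$. So $g(y)=xy-\Lambda(y)$ is positive on a bounded interval $(0,y_0)$ and negative beyond it. It follows that $J_b(x)$ is the largest integral of $z\mapsto g(e^z)$ over an interval of length $b$ contained in $(-\infty,\log y_0]$. This function is bounded on that half-line and positive in its interior, and its integral over the half-line is $\gamma_x<\infty$. In particular the largest integral is attained, and extending an optimal interval to the left increases it strictly. This gives the assertions about $b$. As a function of $x$, $J_b$ is convex and finite on $(0,\esssup\zeta(0))$, hence continuous there.

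(ii) By \eqref{eq:crit}, $v_{\lceil u\log t\rceil}\to e^{-\gamma u}$ for every $u>0$. Also, there is $s_0$ such that $w(s+1)/w(s)\ge\exp\{\gamma/(2\log t)\}$ for $s_0\le s<t$. So for some constant $C$ we have $v_{\lceil u\log t\rceil}\le Ce^{-\gamma u/2}$ whenever $0<u\log t\le t$. For fixed real $\lambda$, $|g(\lambda v)|=O(v)$ on $[0,1]$. Dominated convergence therefore gives
\[
 \frac1{\log t}\sum_{i\le r}g(\lambda v_i)=\int_0^{r/\log t}g\big(\lambda v_{\lceil u\log t\rceil}\big)\,du\to\int_0^ag(\lambda e^{-\gamma u})\,du .
\]
These functions of $\lambda$ are concave, so the convergence is locally uniform. They vanish at $0$. Since $g(y)/y$ decreases to $x-\esssup\zeta(0)<0$, the limit function is negative at some $\lambda_2>0$. For large $t$ all the suprema over $\lambda\ge0$ are thus attained in $[0,\lambda_2]$, and they converge to the supremum of the limit, which is $J_{\gamma a}(x)/\gamma$.
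\end{proof}

\end{document}
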